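\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{restate}[1]{\par\smallskip\noindent\textbf{Theorem #1} (Restated).\itshape}{\par\smallskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Malicious Noise Is Harder than Huber Contamination: Information-Theoretic Bounds on the Price of Online Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huber contamination and Valiant's malicious noise are two classical models of learning with outliers. In the first, the outlier distribution is fixed in advance. In the second, each outlier may depend on the examples that came before it. On finite domains the models are known to be equivalent up to a polynomial overhead that grows with the domain size. It has remained open whether this dependence is necessary, because the known hard tasks need an adversary that also sees future examples. We show that it is necessary. There is a task on a countable domain that takes constantly many samples under Huber contamination and cannot be solved with any number of samples under malicious noise, even at a much smaller noise rate. We also determine the overhead on finite domains. A task on $L$-bit examples that takes $n$ samples under Huber contamination takes $O(n^2L)$ samples under malicious noise, and some tasks take $(n^2L)^{1-o(1)}$ whenever $L\ge n^{\Omega(1)}$. The upper bound is attained by a uniformly random memory buffer, while the lower bound holds for every algorithm.
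\end{abstract}

\section{Introduction}
Robust learning asks what can be inferred from data of which a fraction $\eta$ is supplied by an adversary \cite{DK}. In Huber's model \cite{Huber}, the examples are independent draws from a mixture of the clean distribution and an outlier distribution. In the malicious noise model \cite{Valiant,KL}, the examples arrive in a stream, and the adversary composes each outlier after seeing the earlier ones. The first model is standard in statistics and the second in learning theory, so it is natural to ask whether the same tasks can be solved in both.

For examples of $L$ bits the answer is positive. An algorithm that uses $n$ samples under Huber contamination tolerates malicious noise if it is run on a random subsample of a stream of length $\mathrm{poly}(n,L)$ \cite{BLMT}, and the general theorem of \cite{BV} gives the length $O(n^4L^2)$. These bounds say nothing on infinite domains, and existing lower bounds do not show whether $L$ has to appear. Some of them concern only the subsampling reduction \cite{BLMT,BV}, which discards the order of the stream. The others hold for all algorithms but let the adversary see the whole sample \cite{CHLLN,LBK}. Such an adversary can insert a point that describes the sample and so make it look structured. A malicious adversary cannot use this attack, since the learner can check the description on later examples.

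Our starting point is the analysis of replay-based continual learning by Wen et al.\ \cite{Wen}. They split the error incurred on a random memory buffer into an ideal term and a memory term, and control the latter by the information that the learned hypothesis holds about the buffer. We apply this idea to the adversary, whose outliers play the role of the hypothesis. This gives our upper bound. For the finite-domain lower bound we also use an information argument: a hypothesis that shares little information with past examples can be made exactly independent of them by a small edit, after which it still predicts future examples. Our results are the following.

\begin{itemize}
\item We separate the two models. For any rates $\eta,\xi\in(0,1/2)$, one task can be solved with constantly many samples under Huber contamination at rate $\xi$, while under malicious noise at rate $\eta$ no sample size beats random guessing.
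\item We show that a random buffer of $n$ points from a malicious stream of length $O(n^2L)$ is close to a Huber sample. If the adversary has $\kappa$ bits of memory, $L$ can be replaced by $\kappa$.
\item We prove a lower bound of $(n^2L)^{1-o(1)}$ for all algorithms when $L\ge n^{\Omega(1)}$. Both exponents are therefore optimal.
\end{itemize}

\section{Related Work}
\subsection{Adaptive and Oblivious Corruption}
Blanc et al.\ \cite{BLMT} prove that Huber contamination, malicious noise and fully adaptive additive noise are equivalent on finite domains. They also show that subsampling needs $\Omega(nL/\log^2n)$ points against the last of these. Blanc and Valiant \cite{BV} extend the equivalence to general corruption costs. They point out that their $\widetilde\Omega(nL)$ bound is a barrier for the reduction and does not exhibit a hard task. Among separations for specific tasks, Canonne et al.\ \cite{CHLLN} obtain a polynomial gap for Gaussian mean testing. Lechner et al.\ \cite{LBK} construct a class of distributions on an infinite domain that is learnable under Huber contamination but not under fully adaptive additions. Their result is the closest to our Theorem~\ref{thm:infinite}. Both separations give the adversary the entire sample. For tests between two fixed distributions, adaptive and oblivious contamination have comparable costs after the rate is rescaled \cite{VPJ}. Malicious noise has also been compared with the stronger nasty noise model for efficient PAC learning \cite{BHMS}. We know of no earlier task that is solvable under Huber contamination and unsolvable under malicious noise.

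\subsection{Information-theoretic Analysis}
Mutual information was introduced as a measure of overfitting in \cite{RZ,XR}, and information about a selection variable in \cite{SZ}. Wen et al.\ \cite{Wen} use both to quantify the cost of keeping only a memory buffer. They do not consider corrupted data. Blanc \cite{Blanc} uses related bounds for subsampling in adaptive data analysis. Our constructions also borrow several established techniques. The editing step uses the link between information and transportation due to Marton \cite{Marton}. Compressing many weak signals into one index is a form of soft covering \cite{Wyner,Cuff}. The certificates follow conditional disclosure of secrets \cite{GIKM} and garbled truth tables \cite{Yao,FKN}. No computational assumption is made.

\section{Preliminaries}
\subsection{Basic Notations}
We write $[m]=\{1,\dots,m\}$. Total variation distance, chi-square divergence and mutual information in nats are denoted by $\TV$, $\chi^2$ and $I$. The Hamming distance is $\dist$. For a vector $b$ and a tuple $\alpha$ of coordinates, $b_\alpha$ is the tuple of the corresponding entries. All domains are finite or countable.

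\subsection{Statistical Tasks and Noise Models}
A \emph{task} consists of a domain $\mathcal Z$, a class $\mathcal D$ of distributions on $\mathcal Z$, and a set of acceptable outputs for each $\mu\in\mathcal D$. In a \emph{testing task}, $\mathcal D$ is a disjoint union $\mathcal D_0\cup\mathcal D_1$, and the acceptable output is the index of the part containing $\mu$.

Under \emph{Huber contamination} at rate $\eta$, the algorithm receives i.i.d.\ points from $(1-\eta)\mu+\eta\nu$ for an arbitrary $\nu$. Under \emph{malicious noise} at rate $\eta$, it receives an ordered stream $Z_1,\dots,Z_m$. Each position is corrupted independently with probability $\eta$. A clean position holds a fresh draw from $\mu$. A corrupted position holds a point chosen by a randomized adversary that knows $\mu$ and the past of the stream. In both models, the \emph{failure probability} is the supremum, over $\mu$ and the adversary, of the probability of an unacceptable output.

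\begin{definition}
For positive integers $n$ and $L$, let $m^*_\eta(n,L)$ be the least $m$ with the following property. Every task with $|\mathcal Z|\le2^L$ that can be solved from $n$ samples with failure probability at most $1/10$ under Huber contamination at rate $\eta$ can be solved from $m$ samples with failure probability at most $1/3$ under malicious noise at rate $\eta$.
\end{definition}

\subsection{Memory Buffer Setting}
Let $U=(U_1,\dots,U_n)$ be a uniformly random tuple of distinct elements of $[m]$, independent of the stream. The \emph{buffer} is $Z_U$. Our upper bound also covers a \emph{full-view} adversary, which sees the corrupted positions and all clean points before acting. We say that an adversary has \emph{$\kappa$ bits of memory} if each outlier is determined by its position, the set of corrupted positions, the adversary's private randomness, and a $\kappa$-bit message computed from these and the clean points. The message may differ between outliers. If $|\mathcal Z|\le2^L$, every adversary has $L$ bits of memory.

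\section{Buffer-based Upper Bound}\label{sec:upper}
This section bounds the distance between a random buffer and a Huber sample. All proofs are in the Appendix.

\begin{theorem}\label{thm:upper}
Let $\eta\in(0,1/2)$ and $n\le m$. For every $\mu$ and every full-view adversary with $\kappa$ bits of memory, there is a mixture $P$ of laws $((1-\eta)\mu+\eta\nu)^{\otimes n}$ such that
\[
\TV(P_{Z_U},P)\le
\underbrace{\sqrt{\frac n{2m}}+\frac{n^2}{2m}}_{\text{Ideal Gap}}
+\underbrace{\sqrt{\frac{\eta\kappa n^2}{2m}}}_{\text{Memory Cost}}.
\]
\end{theorem}

The ideal gap is what remains when the outliers are independent of the clean points in the buffer. The memory cost accounts for their dependence. The buffered outliers carry about $\eta n\kappa$ bits on the clean stream, and on average a fraction of about $n/m$ of this concerns the buffered clean points. For $\kappa=L$ and $\delta\le1$, the right side is at most $\delta$ once $m\ge3n^2L/\delta^2$. Taking $\delta=1/5$ gives
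\begin{equation}\label{eq:upper}
m^*_\eta(n,L)\le75\,n^2L .
\end{equation}
The theorem also shows that a separation on an infinite domain requires adversaries with unbounded memory.

\section{Task-based Lower Bounds}\label{sec:lower}
In this section we construct testing tasks that are hard for every algorithm, including those that use the order of the stream.

\subsection{Countable Domains}
\begin{theorem}\label{thm:infinite}
For all $\eta,\xi\in(0,1/2)$ there are an integer $n$ and a testing task on a countable domain with the following properties. Under Huber contamination at rate $\xi$, some algorithm with $n$ samples has failure probability at most $1/10$. Under malicious noise at rate $\eta$, for every $m$, every algorithm with $m$ samples has failure probability at least $1/2$.
\end{theorem}

The domain has three types of points, called probes, claims and checks. A distribution in $\mathcal D_0$ produces probes and checks, and its checks confirm only those claims that match almost all of its probes. A distribution in $\mathcal D_1$ produces claims and checks, and no fixed probe matches more than a tiny fraction of its claims. In an i.i.d.\ sample, one can therefore tell the classes apart by asking whether the confirmed claims match a probe.

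In a stream, each adversary supplies the missing type. Under $\mathcal D_1$ it writes probes that match the earlier claims. Under $\mathcal D_0$ it takes a correct claim and erases the agreement with the earlier probes. This edit is small enough that the checks still confirm the claim. In both streams, each claim matches the later probes and is independent of the earlier ones.

\subsection{Finite Domains}
\begin{theorem}\label{thm:finite}
For every $\eta\in(0,1/2)$ there are constants $n_0$ and $C$ such that the following holds. Put $N=n^2L$ and $\Psi=\exp(C\sqrt{\ln N\ln\ln N})$, and suppose that $n\ge n_0$ and $L\ge\Psi$. There is a testing task with $|\mathcal Z|\le2^L$ that can be solved from $n$ samples with failure probability at most $1/10$ under Huber contamination at rate $\eta$, while every algorithm with at most $N/\Psi$ samples has failure probability at least $0.49$ under malicious noise at rate $\eta$. Consequently,
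\[
n^2L/\Psi\le m^*_\eta(n,L)\le75\,n^2L .
\]
\end{theorem}

Since $\Psi=N^{o(1)}$, the theorem gives $m^*_\eta(n,L)=(n^2L)^{1-o(1)}$ as $L\to\infty$ with $n\ge n_0$ and $L\ge n^c$, for any fixed $c>0$. The upper bound holds against full-view adversaries and ignores the order of the stream. In the worst case over tasks, seeing the future thus helps the adversary by at most a subpolynomial factor, and seeing the order helps the learner by no more.

The construction uses $\Theta(n)$ independent cells. In each cell, matching and confirmation are weakened to correlations of size $\gamma=\Theta(n^{-1/2})$, which $n$ independent samples can just detect. A probe then reveals $O(\gamma^2)$ nats about any one claim. An $L$-bit claim can therefore be made independent of nearly $L/\gamma^2$ earlier probes in its cell, and summing over cells gives nearly $n^2L$.

\section{Conclusion}
We have shown that malicious noise is strictly harder than Huber contamination, and that the worst-case cost on $L$-bit examples is $n^2L$ up to a subpolynomial factor. The finite-domain upper and lower bounds both come from measuring information about a stored set of examples. Our lower bound leaves the factor $\Psi$ and does not cover $L<\Psi$. It also uses equal rates in the two models, whereas the separation on countable domains allows any pair of rates. The hard tasks were built for the purpose, and we do not know whether a standard estimation problem separates the two models.

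\begin{thebibliography}{99}
\bibitem{DK} I. Diakonikolas and D. M. Kane, \emph{Algorithmic High-Dimensional Robust Statistics}. Cambridge Univ. Press, 2023.
\bibitem{Huber} P. J. Huber, ``Robust estimation of a location parameter,'' \emph{Ann. Math. Statist.}, 1964.
\bibitem{Valiant} L. G. Valiant, ``Learning disjunctions of conjunctions,'' in \emph{IJCAI}, 1985.
\bibitem{KL} M. Kearns and M. Li, ``Learning in the presence of malicious errors,'' \emph{SIAM J. Comput.}, 1993.
\bibitem{BLMT} G. Blanc, J. Lange, A. Malik, and L.-Y. Tan, ``On the power of adaptivity in statistical adversaries,'' in \emph{COLT}, 2022. arXiv:2111.10352.
\bibitem{BV} G. Blanc and G. Valiant, ``Adaptive and oblivious statistical adversaries are equivalent,'' in \emph{STOC}, 2025. arXiv:2410.13548.
\bibitem{CHLLN} C. L. Canonne, S. B. Hopkins, J. Li, A. Liu, and S. Narayanan, ``The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination,'' in \emph{FOCS}, 2023. arXiv:2307.10273.
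\bibitem{LBK} T. Lechner, A. Bie, and G. Kamath, ``On the learnability of distribution classes with adaptive adversaries,'' in \emph{ICML}, 2025.
\bibitem{Wen} W. Wen, T. Gong, Y. Zhang, Z. Gao, W. Zhang, and Y.-J. Liu, ``Information-theoretic generalization bounds of replay-based continual learning,'' arXiv:2507.12043, 2025.
\bibitem{VPJ} S. Vallinayagam, A. Pensia, and V. Jog, ``On the sample complexity of robust binary hypothesis testing,'' arXiv:2605.24741, 2026.
\bibitem{BHMS} G. Blanc, Y. Huang, T. Malkin, and R. A. Servedio, ``Is nasty noise actually harder than malicious noise?'' in \emph{SODA}, 2026.
\bibitem{RZ} D. Russo and J. Zou, ``Controlling bias in adaptive data analysis using information theory,'' in \emph{AISTATS}, 2016.
\bibitem{XR} A. Xu and M. Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{NeurIPS}, 2017.
\bibitem{SZ} T. Steinke and L. Zakynthinou, ``Reasoning about generalization via conditional mutual information,'' in \emph{COLT}, 2020.
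\bibitem{Blanc} G. Blanc, ``Subsampling suffices for adaptive data analysis,'' \emph{J. ACM}, 2025.
\bibitem{Marton} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, 1986.
\bibitem{Wyner} A. D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, 1975.
\bibitem{Cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{GIKM} Y. Gertner, Y. Ishai, E. Kushilevitz, and T. Malkin, ``Protecting data privacy in private information retrieval schemes,'' \emph{J. Comput. Syst. Sci.}, 2000.
\bibitem{Yao} A. C. Yao, ``How to generate and exchange secrets,'' in \emph{FOCS}, 1986.
\bibitem{FKN} U. Feige, J. Kilian, and M. Naor, ``A minimal model for secure computation,'' in \emph{STOC}, 1994.
\bibitem{Han} T. S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Inform. Control}, 1978.
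\bibitem{Strassen} V. Strassen, ``The existence of probability measures with given marginals,'' \emph{Ann. Math. Statist.}, 1965.
\bibitem{McD} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, 1989.
\end{thebibliography}

\appendices

\section{Preparatory Definitions and Lemmas}
We use the inequalities of Pinsker and Hoeffding, the bound $\TV\le\frac12\sqrt{\chi^2}$, and data processing for $\chi^2$. For a sum $X$ of independent Bernoulli variables, we also use $\Pr(X\ge x)\le2^{-x}$ for $x\ge6\E X$, and $\Pr(X\ge j)\le(\E X)^j$ for integers $j\ge1$.

\begin{lemma}[A form of Han's inequality \cite{Han}]\label{lem:han}
Let $X=(X_1,\dots,X_\ell)$ have independent entries, and let $W$ be jointly distributed with $X$. The average of $I(W;X_S)$ over sets $S\subseteq[\ell]$ of size $s$ is at most $(s/\ell)I(W;X)$.
\end{lemma}
\begin{proof}
For $i\notin E$, independence gives $I(W;X_i|X_E)=I(W,X_E;X_i)$, which increases with $E$. By the chain rule, $I(W;X_S)\le\sum_{i\in S}I(W;X_i|X_1,\dots,X_{i-1})$. Now average over $S$.
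\end{proof}

\begin{lemma}[Strassen \cite{Strassen}]\label{lem:strassen}
Let $P,Q$ be laws on a finite metric space, and let $E^r$ be the closed $r$-neighborhood of $E$. If $P(E)\le Q(E^r)+\delta$ for all $E$, then under some coupling of $P$ and $Q$ the distance exceeds $r$ with probability at most $\delta$.
\end{lemma}

\begin{lemma}[Forgetting]\label{lem:forget}
Let $u$ have the uniform law $\lambda$ on $\{0,1\}^d$, and let $Y$ take finitely many values. Suppose that $1+\chi^2(P_{u,Y}\Vert\lambda\otimes Q)\le e^{4g}$ for some law $Q$. For every $\eps\in(0,1)$ there is a randomized map $(u,Y)\mapsto b$ such that $b$ is uniform, $b$ is independent of $Y$, and
\[
\Pr\Big(\dist(b,u)>2\sqrt{d\,(g+\ln(1/\eps))}\Big)\le3\eps .
\]
\end{lemma}
\begin{proof}
Let $r$ be the stated radius and let $\pi_Y$ be the posterior law of $u$. Then
\[
\frac{\pi_Y(u)}{\lambda(u)}=\frac{P(Y|u)}{Q(Y)}\cdot\frac{Q(Y)}{P(Y)} .
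\]
Under $P_{u,Y}$ the two factors have means at most $e^{4g}$ and $1$. Let $\rho_Y$ be the $\pi_Y$-mass of the set where $\pi_Y/\lambda>e^{4g}\eps^{-2}$. Markov's inequality gives $\E\rho_Y\le2\eps$.

Fix $E\subseteq\{0,1\}^d$. If $\lambda(E)\le\eps^3e^{-4g}$, then $\pi_Y(E)\le\eps+\rho_Y$. Otherwise, let $\bar r$ be the $\lambda$-mean of $\dist(\cdot,E)$. The bounded differences inequality \cite{McD}, applied to both tails, gives
\[
\lambda(E)\,(1-\lambda(E^r))\le e^{-2\bar r^2/d-2(r-\bar r)_+^2/d}\le e^{-r^2/d}=\eps^4e^{-4g},
\]
so $\lambda(E^r)\ge1-\eps$. In both cases $\pi_Y(E)\le\lambda(E^r)+\eps+\rho_Y$. Draw $b$ given $(u,Y)$ from the coupling of $\pi_Y$ and $\lambda$ supplied by Lemma~\ref{lem:strassen}.
\end{proof}

\begin{definition}[Tilted law]\label{def:tilt}
Fix $\gamma\in(0,1/2]$ and $\eps\in(0,1/4]$. Let $F$ be a table of signs with rows $(\alpha,a)\in\mathcal A\times[A]$ and columns $v\in\mathcal V$. Given sets $Q(\alpha)\subseteq\mathcal V$, put
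\[
w(\alpha,a)=\prod_{v\in Q(\alpha)}\big(1+\gamma F((\alpha,a),v)\big),\qquad
\Lambda(\alpha)=\frac1A\sum_aw(\alpha,a).
\]
The law \emph{tilted toward $Q$} draws the address $\alpha$ uniformly and then draws $a$ with probability $w(\alpha,a)/(A\Lambda(\alpha))$. It is \emph{regular} if, for all $\alpha$ and $v$,
\[
\big|\E_{a|\alpha}F((\alpha,a),v)-\gamma\mathbf 1\{v\in Q(\alpha)\}\big|\le2\eps .
\]
\end{definition}

\begin{lemma}[Random tables]\label{lem:tilt}
Suppose that $|Q(\alpha)|\le D$ for all $\alpha$, that $A\ge2|\mathcal A||\mathcal V|e^{\gamma^2D}\eps^{-3}$, and that $F$ is uniformly random.
\begin{enumerate}
\item[(a)] The tilted law is regular with probability at least $1-\eps$.
\item[(b)] For each fixed $\alpha$, the joint law of $a$ and the rows with address $\alpha$ is within total variation $\eps$ of the following \emph{planted} law. The index $a$ is uniform. Given $a$, the entries are independent, with mean $\gamma$ at $((\alpha,a),v)$ for $v\in Q(\alpha)$ and mean zero elsewhere.
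\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Lambda_v(\alpha)=A^{-1}\sum_aw(\alpha,a)F((\alpha,a),v)$. The variables $\Lambda(\alpha)$ and $\Lambda_v(\alpha)$ have means $1$ and $\gamma\mathbf 1\{v\in Q(\alpha)\}$, and variances at most $(1+\gamma^2)^D/A$. By Chebyshev's inequality and a union bound, all of them are within $\eps$ of their means with probability at least $1-\eps$. The ratio $\Lambda_v/\Lambda$ then has error at most $(1+\gamma)\eps/(1-\eps)\le2\eps$, which proves (a).

The two laws in (b) have densities $w/\Lambda$ and $w$ with respect to the uniform law. Their $L^1$ distance is $\E|1-\Lambda(\alpha)|\le\eps$.
\end{proof}

\section{Detailed Proofs in Section \ref{sec:upper}}
\subsection{Proof of Theorem \ref{thm:upper}}
\begin{restate}{\ref{thm:upper}}
Against a full-view adversary with $\kappa$ bits of memory, the buffer is within total variation $\sqrt{n/(2m)}+n^2/(2m)+\sqrt{\eta\kappa n^2/(2m)}$ of a mixture of Huber samples from $\mu$.
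\end{restate}
\begin{proof}
We may assume $m\ge2$. Let $m_0$ and $m_1$ be the numbers of clean and corrupted positions, and let $X$ be the tuple of clean points. Let $W$ be the tuple of outliers in the buffer, and let $V$ be its length. The \emph{ideal buffer} is obtained from $Z_U$ by replacing each clean point with a fresh draw from $\mu$.

\emph{Memory cost.} Condition on the corrupted positions, on the adversary's randomness, on which entries of $U$ are corrupted positions, and on the values of those entries. Then $X$ is still i.i.d., and $W$ is a function of $X$ with at most $2^{\kappa V}$ values. The other entries of $U$ form a uniform tuple $S$ of $n-V$ distinct clean positions, independent of $(X,W)$. Given $S$, the KL divergence of the actual buffer from the ideal one is $I(W;X_S)$. By Lemma~\ref{lem:han}, its overall mean is at most
\[
\kappa\,\E\frac{V(n-V)}{m_0}\le\kappa\,\frac{n(n-1)\,\E m_1}{m(m-1)}\le\frac{\eta\kappa n^2}m .
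\]
Here $0/0=0$, and we used $\E[V(n-V)|m_0]=n(n-1)m_0m_1/(m(m-1))$. Pinsker's and Jensen's inequalities give the memory cost.

\emph{Ideal gap.} Drawing $U$ with replacement changes the law of the ideal buffer by at most $n^2/(2m)$. Given the stream and its corrupted positions, the ideal buffer is then i.i.d.\ from $(1-\hat\eta)\mu+\hat\eta\nu$. Here $\hat\eta=m_1/m$, and $\nu$ is the empirical law of the outliers (arbitrary if there are none). Its KL divergence from $((1-\eta)\mu+\eta\nu)^{\otimes n}$ is at most $n(\hat\eta-\eta)^2/(\eta(1-\eta))$, which has mean $n/m$. Pinsker's inequality completes the proof.
\end{proof}

\section{Detailed Proofs in Section \ref{sec:lower}}
\subsection{Proof of Theorem \ref{thm:infinite}}
\begin{restate}{\ref{thm:infinite}}
For all $\eta,\xi\in(0,1/2)$, some testing task on a countable domain can be solved with failure probability $1/10$ from finitely many samples under Huber contamination at rate $\xi$, but has failure probability at least $1/2$ at every sample size under malicious noise at rate $\eta$.
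\end{restate}
\begin{proof}
Choose $p\in(0,\eta]$ with $(1-\xi)(1-p)>1/2$. The integer $n$ is fixed below in terms of $p$ and $\xi$.

\emph{Step 1: the task.} The domain consists of a symbol $\bot$ and of disjoint finite levels $h\ge7n$. At level $h$, put $q=h^3$ and $\mathcal W=[q]\times[q]^q$. The points of this level are:
\begin{itemize}
\item probes $(i,a)$, with $i\in[q]$ and $a\in[q]^q$;
\item claims $(w,s)$, with $w=(j,b)\in\mathcal W$ and $s\in[q]^q$;
\item checks $(e,c)$, with $e\in[q]$ and $c\in[q]^{\mathcal W}$.
\end{itemize}
A probe \emph{matches} a claim of the same level if $a_j=b_i$. A check \emph{confirms} a claim of the same level if $c_w=s_e$. Points of different levels never match or confirm.

Each distribution is supported on one level and has a parameter $S=(S_w)_{w\in\mathcal W}$ with $S_w\in[q]^q$. A distribution in $\mathcal D_0$ also has a matrix $A\in[q]^{q\times q}$. Call $(j,b)$ \emph{admissible} if $b$ differs from column $j$ of $A$ in at most $h$ places.
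\begin{itemize}
\item In $\mathcal D_0$, with probability $p$ the point is the probe consisting of a uniform $i$ and row $i$ of $A$. Otherwise it is a check with uniform $e$. This check has $c_w=S_w(e)$ for admissible $w$, and fresh uniform entries for all other $w$.
\item In $\mathcal D_1$, with probability $p$ the point is the claim $(w,S_w)$ for a uniform $w$. Otherwise it is a check with uniform $e$ and $c_w=S_w(e)$ for all $w$.
\end{itemize}

\emph{Step 2: Huber contamination.} Call a claim in the sample \emph{certified} if more than $n/2$ sample points confirm it. Output $0$ if some probe in the sample matches every certified claim, and output $1$ otherwise. Choose $n$ so that, with probability at least $0.95$, more than half of the points are clean checks and some clean point is not a check. Assume that this event holds. The remaining failures are bounded by a union bound over pairs of positions, whose contents are independent.

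Under $\mathcal D_0$, a clean check confirms a given inadmissible claim with probability $1/q$. A clean probe fails to match a given admissible claim with probability at most $h/q$. Neither happens for any pair, except with probability $2n^2/h^2<0.05$. Every certified claim is confirmed by a clean check, so it has the right level and is admissible. A clean probe then matches all certified claims, and the output is $0$.

Under $\mathcal D_1$, every clean claim is certified. A given probe matches a clean claim with probability at most $1/q$. So the output is $1$ except with probability $n^2/q<0.05$.

\emph{Step 3: malicious noise.} Take any level $h\ge m$, and draw $A$ and $S$ uniformly. On its turn, each adversary outputs $\bot$ with probability $1-(1-\eta)p/\eta$. Otherwise it acts as follows.
\begin{itemize}
\item Under $\mathcal D_0$, it draws $j$ uniformly. It takes column $j$ of $A$ and resamples the entries whose rows have appeared as probes. With the result $b$, it outputs $(w,S_w)$ for $w=(j,b)$. This $w$ is admissible.
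\item Under $\mathcal D_1$, it draws $i$ uniformly. It sets $a_j=b_i$ for each earlier claim $((j,b),s)$, using the first such claim if $j$ repeats. It draws the other entries uniformly and outputs $(i,a)$.
\end{itemize}
The sequence of types and indices $i,j,e$ has the same law in both streams. Condition on it. Except with probability $h^2/q=1/h$, the indices of each type are distinct.

In that case, in both streams the vectors $a$ and $b$ are jointly uniform subject only to the equations $a_j=b_i$ for the pairs in which the claim precedes the probe. These vectors and $A$ are independent of $S$, so condition on them too. In both streams the vectors $s$ are independent and uniform. A check has $c_w=s_e$ whenever $(w,s)$ occurs anywhere in the stream. All other entries of the checks are independent and uniform, because the indices $e$ are distinct.

The two streams are thus within total variation $1/h$. Every algorithm has failure probability at least $(1-1/h)/2$, and $h$ can be arbitrarily large.
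\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}
\begin{restate}{\ref{thm:finite}}
If $n\ge n_0$ and $L\ge\Psi$, some testing task with $|\mathcal Z|\le2^L$ can be solved from $n$ Huber samples with failure probability $1/10$, but has failure probability at least $0.49$ with at most $n^2L/\Psi$ malicious samples.
\end{restate}
\begin{proof}
The upper bound on $m^*_\eta$ is \eqref{eq:upper}, so we only need to construct the task. Constants depend only on $\eta$, and $n_0$ is taken sufficiently large.

\emph{Step 1: parameters.} Put
\[
p_1=1-e^{-1},\quad p_2=1-e^{-(1-2\eta)/\eta},\quad M=\frac2{p_1}+\frac1{p_2},\quad
R=\Big\lfloor\frac{\eta n}2\Big\rfloor,\quad\gamma=\frac{240M}{\sqrt R}\le\frac12 .
\]
For an integer $1\le B\le L$ to be chosen, let $T=BR$, so that $RT\le N$. Define, in order,
\begin{gather*}
\eps=N^{-3},\qquad k=\lceil3\log_2N\rceil,\qquad\tau=\big\lceil\sqrt{\ln N/\ln\ln N}\,\big\rceil,\qquad H=(2\tau k+1)^\tau,\\
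\beta=\gamma^2T+\ln(1/\eps),\qquad K=\lceil16\tau^2k\beta\eps^{-2/\tau}\rceil,\qquad d=kK,\\
A_1=\lceil2(2K)^ke^{\gamma^2T}\eps^{-3}\rceil,\qquad J=\lceil512\gamma^{-2}\ln(K^kA_1/\eps)\rceil,\\
\Sigma=\lceil J^2d\,\eps^{-2}e^{H\log_2(2d/\eps)}\rceil,\qquad A_2=\lceil2(2\Sigma K)^{2\tau k}e^{\gamma^2JH}\eps^{-3}\rceil .
\end{gather*}
We have $\ln d=O(\ln N)$ and $J=O(N\ln^2N)$. Also $\ln A_1\ge\gamma^2T$. Hence $2T\le J\le2^k$.

Divide $[d]$ into $k$ blocks of size $K$. A \emph{short address} lists one coordinate from each block. A \emph{long address} is a sequence of $2\tau$ short addresses. The domain consists of $R$ disjoint cells, each containing:
\begin{itemize}
\item probes $x=(\alpha,a)$, with a short address $\alpha$ and $a\in[A_1]$;
\item claims $y=(j,b,s)$, with a label $j\in[J]$, bits $b\in\{0,1\}^d$ and seeds $s\in[\Sigma]^d$;
\item checks $z=(\alpha,a)$, with a long address $\alpha$ and $a\in[A_2]$.
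\end{itemize}
The quantities $H$, $\eps^{-2/\tau}$ and $\ln\Sigma$ are $\exp(O(\sqrt{\ln N\ln\ln N}))$. Since $\gamma^2T=\Theta(B)$, each of $d$, $\ln A_1$, $\gamma^2J$ and $\ln A_2$ is at most $B$ times such a factor. Thus $\log_2|\mathcal Z|\le B\Psi_0$, where $\Psi_0=\exp(C_0\sqrt{\ln N\ln\ln N})$ and $C_0$ does not depend on $B$. Choose $B=\lfloor L/\Psi_0\rfloor$ and $m=\lfloor RT/2\rfloor$. For a sufficiently large $C$ we get $B\ge1$, $|\mathcal Z|\le2^L$ and $m\ge N/\Psi$. It suffices to prove hardness for this $m$.

\emph{Step 2: the task.} Each cell has two sign tables, $F$ with rows indexed by probes and $G$ with rows indexed by checks. Write $y_\alpha$ for the tuple of pairs $(b_i,s_i)$ along $\alpha$. For points in the same cell, define
\[
f(x,y)=F(x,b_\alpha),\qquad g(z,y)=G(z,y_\alpha),
\]
where $\alpha$ is the address of $x$ or of $z$, respectively. The tables have $2^k$ and $(2\Sigma)^{2\tau k}$ columns. They are drawn independently and uniformly for now, and are fixed in Step 6.

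A clean distribution picks a uniform cell. With probability $(1-2\eta)/(1-\eta)$ it outputs a check. Otherwise it outputs a probe under hypothesis $0$ and a claim under hypothesis $1$. The laws within a cell are as follows.

Under \emph{hypothesis $0$}, the parameters are centers $u^1,\dots,u^T\in\{0,1\}^d$ and seeds $s^t_{i,0},s^t_{i,1}\in[\Sigma]$ for $t\in[T]$ and $i\in[d]$. Let $y^t[b]$ have bits $b$ and seeds $(s^t_{i,b_i})_i$. Probes are tilted toward $Q_1$ using $F$, and checks toward $Q_2$ using $G$, where
\[
Q_1(\alpha)=\{u^t_\alpha:t\in[T]\},\qquad
Q_2(\alpha)=\{y^t[b]_\alpha:t\in[T],\ \dist(b_\alpha,u^t_\alpha)\le\tau\}.
\]
Each center contributes at most $H$ elements to $Q_2(\alpha)$.

Under \emph{hypothesis $1$}, the parameters are claims $y^1,\dots,y^J$, where $y^j$ has label $j$. A clean claim is uniform on this list. Checks are tilted toward $Q_2(\alpha)=\{y^j_\alpha:j\in[J]\}$.

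Call the parameters \emph{good} if all their tilted laws are regular and if, under hypothesis $1$, every cell satisfies
\begin{equation}\label{eq:capacity}
\max_x\frac1J\sum_{j=1}^Jf(x,y^j)\le\frac\gamma8 .
\end{equation}
The classes $\mathcal D_0$ and $\mathcal D_1$ consist of the distributions with good parameters. They are disjoint, since only the first produces probes.

Give the parameters the uniform prior, independently of the tables. By Hoeffding's inequality and $2^k\ge J$, all $K^kA_1$ rows of $F$ have average at most $\gamma/16$, except with probability $\eps$. Given $F$ and $x$, the values $f(x,y^j)$ are independent uniform entries of row $x$. A second use of Hoeffding's inequality shows that \eqref{eq:capacity} fails in a given cell with probability at most $2\eps$. Together with Lemma~\ref{lem:tilt}(a), this gives
\begin{equation}\label{eq:good}
\Pr\nolimits_0(\text{not good})+\Pr\nolimits_1(\text{not good})\le5R\eps .
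\end{equation}

Under hypothesis $0$, let $y=(j,b,s)$ be any claim. If $y_\alpha\in Q_2(\alpha)$, then at least $\tau$ of the $2\tau$ short addresses $\alpha'$ in $\alpha$ satisfy $b_{\alpha'}\in Q_1(\alpha')$. By Markov's inequality, $\Pr_\alpha(y_\alpha\in Q_2(\alpha))\le2\Pr_{\alpha'}(b_{\alpha'}\in Q_1(\alpha'))$. For good parameters it follows that
\begin{equation}\label{eq:sound}
\E_zg(z,y)-2\,\E_xf(x,y)\le6\eps\qquad\text{for every claim }y\text{ in the cell}.
\end{equation}
Under hypothesis $1$, good parameters satisfy $\E_zg(z,y^j)\ge\gamma-2\eps$ for all $j$.

\emph{Step 3: Huber contamination.} The algorithm uses a Poisson number of samples with mean $R/\eta\le n/2$. This number exceeds $n$ with probability at most $2/n$. In the Poisson model, different cells and different types are independent. Each cell has clean checks with intensity $(1-2\eta)/\eta$ and other clean points with intensity $1$. The outliers have total intensity $R$.

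In cell $r$, let $x,y,z$ be the first probe, claim and check. Put $S_r=g(z,y)/p_2-2f(x,y)/p_1$, where a term is zero if one of its arguments is missing. Then $|S_r|\le M$. Let $N_x$ and $N_y$ be the total numbers of probes and claims, and define
\[
S=\sum_{r=1}^RS_r+2M(N_y-N_x).
\]
Deleting one point changes $\sum_rS_r$ by at most $2M$.

Under $\mathcal D_0$, let $\rho$ be the total intensity of outliers that are not claims. After they are deleted, all probes and checks are clean. They are present in a cell with probabilities $p_1$ and $p_2$, independently of its claims, so \eqref{eq:sound} bounds the mean of each $S_r$ by $6\eps$. Before the deletion, $\E(N_y-N_x)\le(R-\rho)-R$. Therefore
\[
\E S\le6\eps R+2M\rho-2M\rho\le R\gamma/12 .
\]
Under $\mathcal D_1$, let $\rho$ be the total intensity of outliers that are not probes. After they are deleted, all claims and checks are clean. By \eqref{eq:capacity}, each $S_r$ then has mean at least $p_1(\gamma-2\eps)-\gamma/4\ge\gamma/3$. Before the deletion, $\E(N_y-N_x)\ge\rho$. Therefore $\E S\ge R\gamma/3$.

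In both cases $\mathrm{Var}(\sum_rS_r)\le M^2R$ and $\mathrm{Var}(N_y-N_x)\le2R$, so $\mathrm{Var}(S)\le18M^2R$. The algorithm outputs $1$ if $S>R\gamma/6$. By Chebyshev's inequality, its failure probability is at most
\[
\frac{18M^2R}{(R\gamma/12)^2}+\frac2n=0.045+\frac2n\le\frac1{10}.
\]

\emph{Step 4: the malicious adversaries.} Draw the parameters from the uniform prior, without conditioning on goodness. On its turn, the adversary picks a uniform cell. Under hypothesis $0$ it outputs a claim with a uniform label, and under hypothesis $1$ it outputs a probe. Call the sequence of cells, types and labels the \emph{schedule}. Its entries are i.i.d., have the same law under both hypotheses, and are independent of the tables and parameters.

By a Chernoff bound, some cell receives more than $T$ points with probability at most $Re^{-T/6}\le Re^{-R/6}$. The adversaries act arbitrarily if this happens. Fix a schedule in which it does not, and consider one cell. Its \emph{history} consists of its probes and of the bit vectors of its claims. Checks and seeds are not part of the history. In this step $F$ is fixed.

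Under hypothesis $0$, the adversary repeats the earlier claim when a label repeats. For the $t$-th new label, it applies Lemma~\ref{lem:forget} to $u^t$ and the current history $Y$, obtains $b^t$, and outputs $y^t[b^t]$ with that label. This rule uses only the parameters and the past.

To check the condition of the lemma, let $\mu_x$ be the probe law, and let $\mu_x^-$ be the probe law defined without the center $u^t$. Given the address, their ratio is either $1$ or proportional to $1+\gamma F(x,u^t_\alpha)$. Hence
\[
\chi^2(\mu_x\Vert\mu_x^-)\le\frac{\gamma^2}{(1-\gamma)^2}\le4\gamma^2 .
\]
Let $Y'$ consist of the other centers and the at most $T$ earlier probes. Let $Q'$ be the law of $Y'$ when these probes are drawn from $\mu_x^-$ instead. Then $1+\chi^2(P_{u^t,Y'}\Vert\lambda\otimes Q')\le e^{4\gamma^2T}$. The history $Y$ is generated from $Y'$ without using $u^t$. By data processing, the lemma applies with $g=\gamma^2T$. So $b^t$ is uniform, it is independent of the preceding history, and
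\begin{equation}\label{eq:close}
\Pr\big(\dist(b^t,u^t)>2\sqrt{d\beta}\big)\le3\eps .
\end{equation}

Under hypothesis $1$, the adversary draws each probe from the conditional law that the next probe has under hypothesis $0$, given the same history. It does not consult the list $y^1,\dots,y^J$. The bit vector at a new label is therefore again uniform and independent of the preceding history. By induction, \emph{the full history has the same law under both hypotheses}.

\emph{Step 5: the checks reveal almost nothing more.} Keep the schedule and $F$ fixed, and let $G$ be random. Call a seed variable \emph{open} if it is used in a claim of the stream, and \emph{hidden} otherwise. Condition on the history, on all bit-vector parameters, on the open seeds, and on the addresses $\alpha_1,\alpha_2,\dots$ of the at most $T$ checks. Under both hypotheses, the open seeds and the addresses are uniform and independent of the history and of the bit-vector parameters. The hidden seeds, denoted by $\omega$, remain independent and uniform, and $G$ remains uniform and independent of them.

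Let $O_\ell=\{y_{\alpha_\ell}:y\text{ is a claim of the stream in this cell}\}$. We discard three events, all determined by the conditioning.
\begin{enumerate}
\item[(i)] Two addresses coincide. This has probability at most $T^2\eps$.
\item[(ii)] Some coordinate occurs more than $\Delta=12\tau T/K+\log_2(d/\eps)$ times in the addresses. Its mean count is at most $2\tau T/K$, so this has probability at most $\eps$. Note that $\gamma^2\Delta\le\log_2(2d/\eps)$.
\item[(iii)] Under hypothesis $0$, some $b^t$ differs from $u^t$ at more than $\tau$ positions of some $\alpha_\ell$. If $\dist(b^t,u^t)\le2\sqrt{d\beta}$, the number of such positions is a sum of independent Bernoulli variables with mean at most $4\tau\sqrt{d\beta}/K\le\eps^{1/\tau}$. By \eqref{eq:close}, the event has probability at most $3T\eps+T^2\eps$.
\end{enumerate}
Outside these events, $O_\ell\subseteq Q_2(\alpha_\ell)$ under both hypotheses. Put $E_\ell(\omega)=Q_2(\alpha_\ell)\setminus O_\ell$.

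Distinct addresses use disjoint rows of $G$. By Lemma~\ref{lem:tilt}(b), at a cost of $T\eps$ in total variation we may generate $G$ and the checks $z_\ell=(\alpha_\ell,a_\ell)$ from the planted law. Let $P$ be this law averaged over $\omega$. Let $P^*$ be the planted law with $O_\ell$ in place of $Q_2(\alpha_\ell)$. Then
\[
\frac{dP}{dP^*}=\E_\omega\prod_\ell\prod_{v\in E_\ell(\omega)}\big(1+\gamma G(z_\ell,v)\big).
\]
Under $P^*$, the entries in this product are independent uniform signs. For an independent copy $\omega'$ of $\omega$, we obtain
\begin{equation}\label{eq:chi}
1+\chi^2(P\Vert P^*)=\E_{\omega,\omega'}(1+\gamma^2)^{\sum_\ell|E_\ell(\omega)\cap E_\ell(\omega')|}.
\end{equation}

Fix $\omega'$. Together with the open seeds, it assigns at most $\max(2T,J)=J$ seed values to each coordinate. Say that a hidden seed of $\omega$ \emph{collides} if it equals one of these values at its own coordinate. There are at most $Jd$ hidden seeds, and they collide independently, each with probability at most $J/\Sigma$.

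Every element of $E_\ell(\omega)$ uses a hidden seed, because a tuple made only of the open seeds of one center or one list entry lies in $O_\ell$. If the element also lies in $E_\ell(\omega')$, that seed collides. A given seed is used by at most $H$ elements for each of the at most $\Delta$ addresses containing its coordinate. The exponent in \eqref{eq:chi} is thus at most $H\Delta$ times the number of collisions. By the choice of $\Sigma$,
\[
1+\chi^2(P\Vert P^*)\le\Big(1+\frac J\Sigma e^{\gamma^2H\Delta}\Big)^{Jd}\le e^{\eps^2},
\]
and so $\TV(P,P^*)\le\eps$.

The law $P^*$ depends only on the history, the open seeds and the addresses. By Step 4, these have the same joint law under both hypotheses. The errors above sum to at most $8T^2\eps$ for each hypothesis. Hence the two joint laws of $G$ and the points of the cell are within total variation $16T^2\eps$.

\emph{Step 6: fixing the tables.} Given the schedule, the cells are independent. The joint laws of all tables and the entire stream are therefore within total variation $16RT^2\eps+Re^{-R/6}$. The tables have the same marginal law under both hypotheses, so this also bounds the mean, over the tables, of the distance between the two stream laws $P_0$ and $P_1$. By \eqref{eq:good}, some choice of tables satisfies
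\[
\TV(P_0,P_1)+\Pr\nolimits_0(\text{not good})+\Pr\nolimits_1(\text{not good})
\le\frac{21}N+Re^{-R/6}\le0.02 .
\]
Fix these tables. If an algorithm with $m$ samples has failure probability $\delta$ on $\mathcal D_0\cup\mathcal D_1$, averaging over the two priors gives
\[
1-\TV(P_0,P_1)\le2\delta+\Pr\nolimits_0(\text{not good})+\Pr\nolimits_1(\text{not good}).
\]
Therefore $\delta\ge0.49$.
\end{proof}

\end{document}
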